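# How much distortion can continuum Isomap tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuum Isomap recovers the coordinates of a manifold that is isometric to a convex domain in $\mathbb R^d$. We study how its stability depends on $d$ when the parameterization is only $(1+\varepsilon)$-bi-Lipschitz. Classical perturbation bounds need $\varepsilon\ll d^{-1/2}$, and this is necessary for general metrics. For geodesic distances and isotropic log-concave sampling, it is shown that the relative root mean square error is $O(\sqrt\varepsilon\log d)$. For Gaussian sampling, large $d$ and $d^{-1/10}\le\varepsilon\le1/2$, smooth conformally flat manifolds are constructed on which the error is at least a constant times $\min\{1,\sqrt\varepsilon\log d\}$, even after the best linear correction of the output. Hence, under isotropic log-concave sampling, the worst-case error tends to zero as $d\to\infty$ if and only if $\varepsilon\log^2d\to0$.

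*Keywords:* Manifold learning; Continuum Isomap; Perturbation analysis; Bi-Lipschitz mapping; Poincaré inequality

## 1. Introduction

Data sets of high dimension are often governed by a smaller number of parameters, and manifold learning tries to recover those parameters from the data. Isomap (Tenenbaum et al., 2000) does so by applying classical multidimensional scaling (MDS) to geodesic distances. Zha and Zhang (2007) formulated a continuum version of the method and proved that it is exact for an isometric parameterization on a convex domain. In applications the parameterization is seldom an isometry, and the number $d$ of parameters need not be small. This suggests the following question:

> How close to an isometry must a parameterization with $d$ parameters be, if Isomap is to recover them?

Corollary 4 of Zha and Zhang (2007) gives a first answer. Suppose lengths are stretched by factors between $1$ and $1+\varepsilon$, and the parameters have identity covariance. Their bound on the error in each coordinate is then of order $\varepsilon d$. The perturbation theory of MDS, begun by Sibson (1979) and made non-asymptotic by Arias-Castro et al. (2020), improves the root mean square error per coordinate to order $\varepsilon\sqrt d$. Lim and Mémoli (2022) prove stability on general metric measure spaces. All these arguments use only the size of the perturbation. We will see that no such argument can go beyond $\varepsilon\approx d^{-1/2}$, the relative width of the interval in which most pairwise distances lie.

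Our aim is to determine what happens for distances that are lengths of shortest paths. For isotropic log-concave sampling we prove that the relative error is at most $C\sqrt\varepsilon\log d$. Thus the admissible dimension grows exponentially in $\varepsilon^{-1/2}$, and not polynomially. We then show that the logarithm cannot be removed. For Gaussian sampling, large $d$ and $d^{-1/10}\le\varepsilon\le1/2$, we construct a manifold on which the error is at least $c\min\{1,\sqrt\varepsilon\log d\}$. On this manifold, spurious eigenfunctions displace true coordinates from the leading part of the spectrum. The critical distortion is therefore of order $1/\log^2d$.

Section 2 reviews continuum Isomap and the classical bound. Section 3 proves an estimate for geodesic distances, which gives the upper bound in Section 4. The manifolds are constructed in Section 5 and their spectrum is studied in Section 6. We close with some remarks in Section 7. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

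## 2. Continuum Isomap and the classical bound

Let $\Omega\subset\mathbb R^d$ be open and convex, with $d\ge2$, and let $0<\varepsilon\le1/2$.

**Definition.** A smooth embedding $f$ of $\Omega$ into a Euclidean space has *distortion at most $\varepsilon$* if its Jacobian satisfies $|v|\le|J_f(x)v|\le(1+\varepsilon)|v|$ for all $x$ and $v$.

Write $d_f(x,y)$ for the geodesic distance between $f(x)$ and $f(y)$ on $f(\Omega)$. The condition is equivalent to
$$|x-y|\le d_f(x,y)\le(1+\varepsilon)|x-y|,\tag{1}$$
which is, up to scale, the hypothesis of Zha and Zhang (2007, Corollary 4).

The parameters are sampled from a probability measure $\mu$ with a positive log-concave density $\rho$ on $\Omega$, mean zero and covariance matrix $A$. Examples are Gaussian measures and uniform measures on convex bodies. We call $\mu$ *isotropic* if $A=I$. Under an expectation, $x$ and $y$ are independent with law $\mu$.

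Let $J$ be the projection of $L^2(\mu)$ onto the functions of mean zero. For a metric $D$ on $\Omega$ put
$$K_D=-\tfrac12JD^2J,$$
where $D^2$ denotes the integral operator with kernel $D(x,y)^2$. MDS returns $\phi=(\phi_1,\dots,\phi_d)$, where the $\phi_j$ are orthogonal eigenfunctions for the $d$ largest positive eigenvalues $\lambda_j$, with $\|\phi_j\|^2=\lambda_j$. Missing components are set to zero, and our results hold however ties are broken. Continuum Isomap is the case $D=d_f$, for which we write $K_f$. The Euclidean distance gives the operator $K_0$ with kernel $x\cdot y$.

We measure the error in two ways:
$$\operatorname{err}^2=\min_{P\in O(d)}\frac{\mathbb E|\phi(x)-Px|^2}{\operatorname{tr}A},\qquad \operatorname{res}^2=\min_{Q\in\mathbb R^{d\times d}}\frac{\mathbb E|x-Q\phi(x)|^2}{\operatorname{tr}A}.$$
The second quantity is the fraction of variance that no linear function of the output explains. Clearly $\operatorname{res}\le\min\{1,\operatorname{err}\}$.

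**Lemma 1.** *We have*
$$\operatorname{err}^2\le\frac{5\|K_D-K_0\|_{HS}^2}{\lambda_{\min}(A)\operatorname{tr}A}.$$

**Proof.** The operator $B$ with kernel $\phi(x)\cdot\phi(y)$ is a best Hilbert–Schmidt approximation of $K_D$ among positive semidefinite operators of rank at most $d$. Hence $\|B-K_0\|_{HS}\le2\|K_D-K_0\|_{HS}$. Lemma 5.4 of Tu et al. (2016) states that, for matrices $X,Y$ with $d$ columns,
$$\min_{P\in O(d)}\|Y-XP\|_F^2\le\frac{\|YY^T-XX^T\|_F^2}{2(\sqrt2-1)\sigma_d(X)^2}.$$
Apply this in the finite-dimensional span of the $\phi_j$ and the coordinate functions. □

Log-concavity gives $\mathbb E|x-y|^4\le C(\operatorname{tr}A)^2$ (Borell, 1974). So (1) implies $\|K_f-K_0\|_{HS}\le C\varepsilon\operatorname{tr}A$, and in the isotropic case
$$\operatorname{err}\le C\varepsilon\sqrt d.\tag{2}$$
For general metrics satisfying (1), the range $\varepsilon\ll d^{-1/2}$ cannot be enlarged.

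**Example.** Let $\mu$ be standard Gaussian, let $a=(1+\varepsilon/2)\sqrt{2d}$, and put
$$D(x,y)=\chi(|x-y|),\qquad \chi(r)=\min\{(1+\varepsilon)r,\max\{a,r\}\}.$$
Since $\chi$ is nondecreasing and $\chi(r)/r$ is nonincreasing, $D$ is a metric, and it satisfies (1). Put $X=|x-y|^2-2d$. Then $D=a$ when $|X|\le\varepsilon d/2$, and $|D^2-a^2|\le4|X|$ always. Thus $|D^2-a^2|\le8X^2/(\varepsilon d)$, so $\|K_D\|_{HS}\le C/\varepsilon$. It follows that $\mathbb E|\phi|^2\le C\sqrt d/\varepsilon$ and
$$\operatorname{err}\ge1-C(\varepsilon\sqrt d)^{-1/2}.$$
The output collapses as soon as $\varepsilon\sqrt d$ is large.

## 3. Growth of geodesic distances along rays

The metric in the last example is constant along a piece of each ray. We now show that a geodesic distance can behave in this way only on extremely short pieces. Fix $y\in\Omega$ and define, on all of $\mathbb R^d$,
$$F(x)=\inf_{v\in\Omega}\Big(\frac{d_f(y,v)}{1+\varepsilon}+|x-v|\Big).$$
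By (1), $F$ is 1-Lipschitz, it equals $d_f(y,\cdot)/(1+\varepsilon)$ on $\Omega$, and $(1-\varepsilon)|x-y|\le F(x)\le|x-y|$.

Moreover, if $0<R\le|z-y|$, there is a point $z'$ with
$$|z-z'|=R,\qquad F(z)\ge F(z')+(1-\varepsilon)R.\tag{3}$$
To see this, take a nearly optimal $v$ for $F(z)$. Follow a nearly shortest path from $y$ to $v$, and then the segment from $v$ to $z$, charging costs as in the definition of $F$. This route contains a point $z'$ at distance $R$ from $z$. Its cost before $z'$ is at least $F(z')$, and its cost after $z'$ is at least $(1-\varepsilon)R$. Compactness of the sphere $|z'-z|=R$ gives (3).

**Lemma 2.** *Let $f$ have distortion at most $\varepsilon$. Let $u$ be a unit vector, $r>0$, $N\ge2$ an integer, and $h_0=r/(N2^N)$. Then*
$$F(y+(r+h_0)u)-F(y+ru)\ge(1-23\varepsilon N^2)h_0.$$

**Proof.** Put
$$\Delta(h)=1-\frac{F(y+(r+h)u)-F(y+ru)}h.$$
For $0<h\le r/N$, apply (3) with $z=y+(r+h)u$ and $R=Nh$. Let $R'=(1-\varepsilon)R$, so that $R'\ge Nh/2\ge h$. Define $p,q\in[0,2]$ by
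$$F(z)-F(z-hu)=(1-p)h,\qquad F(z+hu)-F(z)=(1-q)h.$$
Then $\Delta(h)=p$ and $\Delta(2h)=(p+q)/2$. Since $F$ is 1-Lipschitz,
$$|z+hu-z'|\ge R'+(1-q)h\ge0,\qquad |z-hu-z'|\ge R'-(1-p)h\ge0.$$
The squares of the left sides add up to $2R^2+2h^2$. Squaring and adding therefore yields
$$R'h(p-q)\le R^2-R'^2+h^2(p+q)\le2\varepsilon R^2+h^2(p+q).$$
Consequently
$$\Delta(h)\le(1+2/N)\Delta(2h)+2\varepsilon N.$$
The two-sided bound on $F$ gives $\Delta(r/N)\le\varepsilon(N+1)$. After $N$ halvings we obtain
$$\Delta(h_0)\le e^2\big(\varepsilon(N+1)+2\varepsilon N^2\big)\le23\varepsilon N^2.\qquad\square$$

## 4. Perturbation analysis

Let $C_P$ be the Poincaré constant of $\mu$. This is the least number such that $\operatorname{Var}h\le C_P\,\mathbb E|\nabla h|^2$ for all locally Lipschitz $h$.

**Theorem 3.** *If $\mu$ is log-concave and $f$ has distortion at most $\varepsilon\le1/2$, then*
$$\|K_f-K_0\|_{HS}^2\le C\,C_P\,\varepsilon\,(\log d)^2\operatorname{tr}A,\qquad \operatorname{err}^2\le\frac{C\,C_P}{\lambda_{\min}(A)}\,\varepsilon\log^2d.$$

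**Proof.** Fix $y$, take $F$ as above, and write $u=(x-y)/|x-y|$. The function
$$G(x)=|x-y|^2\,(1-u\cdot\nabla F(x))$$
is defined almost everywhere and is nonnegative. We bound its mean by averaging over small dilations about $y$. Put
$$\Lambda(y)=\log\frac{\sup\rho}{\rho(y)},\qquad N=N(y)=1+\lceil\log_2(d+\Lambda(y))\rceil,\qquad s_0=\frac1{N2^N}.$$
For $0\le s\le s_0$, log-concavity gives
$$\rho\Big(\frac{x+sy}{1+s}\Big)\ge\rho(x)^{1/(1+s)}\rho(y)^{s/(1+s)}\ge e^{-s\Lambda(y)}\rho(x).$$
A change of variables then shows that
$$\int G(y+(1+s)(x-y))\,d\mu(x)\ge e^{-s(d+\Lambda(y))}\int G\,d\mu\ge e^{-1}\int G\,d\mu.$$
By Lemma 2 with $r=|x-y|$, the average over $s\in[0,s_0]$ of the integrand on the left is at most $92\varepsilon N^2|x-y|^2$ for almost every $x$. Hence
$$\int G\,d\mu\le C\varepsilon N(y)^2\int|x-y|^2d\mu(x).\tag{4}$$

Next we bound $N(y)$. For every $x_0$,
$$\int\sqrt{\rho(x_0)\rho(y)}\,dy\le\int\rho\big((x_0+y)/2\big)\,dy=2^d.$$
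Thus $\mathbb Ee^{\Lambda/2}\le2^d$, and $\mathbb E\Lambda\le2d$ by Jensen's inequality. Since $\log^4(1+t)\le Ct$ for $t\ge0$, we get $\mathbb EN^4\le C\log^4d$. By Cauchy–Schwarz, the mean over $y$ of (4) is at most $C\varepsilon(\log d)^2\operatorname{tr}A$.

Finally, let $\eta(x,y)=d_f(x,y)^2-|x-y|^2$. Almost everywhere,
$$\nabla_x\eta=2|x-y|(\beta\nabla F-u),\qquad \beta=\frac{(1+\varepsilon)d_f(x,y)}{|x-y|}\in[1,1+3\varepsilon].$$
As $|\nabla F|\le1$, we have $|\nabla F-u|^2\le2(1-u\cdot\nabla F)$. Therefore
$$|\nabla_x\eta|^2\le16G+72\varepsilon^2|x-y|^2.$$
Since $K_f-K_0=-\frac12J\eta J$, the Poincaré inequality in $x$ gives
$$4\|K_f-K_0\|_{HS}^2\le\mathbb E_y\operatorname{Var}_x\eta\le C_P\,\mathbb E|\nabla_x\eta|^2.$$
This proves the first bound. The second follows from Lemma 1. □

The standard Gaussian measure has $C_P=1$. The Kannan–Lovász–Simonovits conjecture, proved in the recent preprint of Bizeul et al. (2026, Theorem 1.1), states that $C_P\le C$ for every isotropic log-concave measure in every dimension. This gives the following corollary. None of our statements about Gaussian sampling depends on that preprint.

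**Corollary 4.** *If $\mu$ is isotropic and log-concave and $f$ has distortion at most $\varepsilon\le1/2$, then $\operatorname{err}\le C\sqrt\varepsilon\log d$.*

### 4.1. Finite samples

Let $x_1,\dots,x_n$ be independent samples from an isotropic log-concave $\mu$, with $n\ge d$. Let $B_f$ and $B_0$ be the MDS matrices formed from their exact geodesic and Euclidean distances. Double centering removes functions of one variable. So $B_f-B_0$ is the doubly centered matrix of values of the kernel of $K_f-K_0$. Treating the diagonal separately gives
$$n^{-2}\,\mathbb E\|B_f-B_0\|_F^2\le\|K_f-K_0\|_{HS}^2+C\varepsilon^2d^2/n\le C\varepsilon d\log^2d.$$
Lemma 1 also holds for the centered empirical measure. Hence discrete Isomap with these distances satisfies $\mathbb E[\operatorname{err}^2\mathbf 1_{\mathcal E}]\le C\varepsilon\log^2d$, where $\mathcal E$ is the event that the sample covariance is at least $I/2$.

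## 5. Nearly isometric manifolds with shortcuts

From now on $\Omega=\mathbb R^d$ and $\mu$ is standard Gaussian. For a closed set $S\subset\mathbb R^d$, let $w=1$ on $S$ and $w=1+\varepsilon$ elsewhere. The *cost* of a Lipschitz path is $\int w\,|dx|$, and $D_S(x,y)$ is the infimum of the costs of paths from $x$ to $y$. Such metrics are limits of smooth ones.

**Lemma 5.** *There are smooth conformal embeddings $f_j$ of $\mathbb R^d$, of distortion at most $\varepsilon$, with $\|K_{f_j}-K_{D_S}\|_{HS}\to0$. If a closed subgroup of $O(d)$ preserves $S$, the $d_{f_j}$ can be chosen invariant under it.*

**Proof.** Take a smooth function $h\ge0$ with zero set $S$, and average it over the group. The functions $w_j=1+\varepsilon(1-e^{-jh})$ increase to $w$. By Nash (1956), each metric $w_j^2|dx|^2$ is induced by a smooth embedding $f_j$.

Minimizing paths from $x$ to $y$ for these metrics have bounded length. Parameterized at constant Euclidean speed, they have a uniformly convergent subsequence. By lower semicontinuity of length, the limit path has $w_i$-length at most $\lim_jd_{f_j}(x,y)$ for every $i$. Monotone convergence now gives $d_{f_j}\uparrow D_S$, and dominated convergence completes the proof. □

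A flat shortcut already produces an error of order $\sqrt\varepsilon$.

**Example.** Let $\varepsilon d\ge C$ and $k=\lfloor\varepsilon d/100\rfloor$. Write $x=(x',z)$ and $y=(y',\tilde z)$ with $z,\tilde z\in\mathbb R^k$, and take $S=\{z=0\}$. Put $\gamma=\sqrt{2\varepsilon+\varepsilon^2}$ and $Y=|z|+|\tilde z|$.

Along any path, $w|dx|\ge|dx'|+\gamma|dz|$ almost everywhere. So a path that meets $S$ costs at least $D'=|x'-y'|+\gamma Y$. This cost is attained by three segments when $Y\le\gamma|x'-y'|$. A path that misses $S$ costs at least $(1+\varepsilon)|x'-y'|$. Thus $D_S=D'$ when $\gamma Y\le\varepsilon|x'-y'|$. The opposite event has probability at most $Ce^{-c\varepsilon d}$, and on it $|D_S^2-D'^2|\le CY^2$.

Lemma 5 therefore gives $f$ with $\|K_f-K_{D'}\|_{HS}\le1/4$. Since $D'$ is even in $z$, we have $K_{D'}z_i=0$. Hence $\sum_j\langle\phi_j,z_i\rangle^2\le\|K_fz_i\|\le1/4$ for $i\le k$. It follows that $\|v\cdot\phi-z_i\|\ge1/2$ for every unit vector $v$, and so $\operatorname{err}^2\ge k/(4d)\ge c\varepsilon$.

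### 5.1. Spiral shortcuts

In this example, geodesics are deflected once, through an angle of about $\sqrt\varepsilon$. To gain a logarithm we deflect them by that angle at each of about $\log d$ scales. The use of logarithmic spirals to accumulate rotation under small strain goes back to John (1961). Thin fast lanes are a familiar device in first passage percolation (Häggström and Meester, 1995).

Assume that
$$d^{-1/10}\le\varepsilon\le c_0/\log^2d,\qquad d^{1/100}\le m\le50\,d^{1/50},\tag{5}$$
where $c_0$ is a small absolute constant and $m$ is an integer. All asymptotic statements refer to $d\to\infty$ and are uniform under (5).

Write $x=(x',z)$ with $x'\in\mathbb R^{d-2m}$ and $z=(z^1,z^2)\in\mathbb R^m\times\mathbb R^m$. Put
$$R_0=\sqrt{d-2m},\qquad t=R_0-|x'|,\qquad\omega=x'/|x'|,\qquad b=(t,z).$$
Then $|dx|^2=|db|^2+|x'|^2|d\omega|^2$. For $y=(y',\tilde z)$ the same quantities carry a tilde. Set
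$$r_0=d^{0.18},\qquad r_1=d^{0.22},\qquad H=2r_1,\qquad R_1=R_0-H,\qquad\kappa=\sqrt{1+\varepsilon},$$
$$\psi(s)=\arctan\sqrt\varepsilon+\sqrt\varepsilon\log(r_1/s),\qquad\psi_0=\psi(r_0).$$
Thus $\psi_0\asymp\sqrt\varepsilon\log d$, and $\psi_0\le\pi/4$ if $c_0$ is small.

In each of the two unit spheres of $\mathbb R^m\times\{0\}$ and $\{0\}\times\mathbb R^m$, choose a maximal $m^{-1/2}$-separated set. Let $\mathcal P$ be the union of these two sets. With $Z=\max\{|z^1+\tilde z^1|,|z^2+\tilde z^2|\}$, maximality gives
$$\Big(1-\frac1{2m}\Big)Z\le\max_{p\in\mathcal P}p\cdot(z+\tilde z)\le Z.\tag{6}$$

For $p\in\mathcal P$ we define a curve $\Gamma_p$ in $b$-space, which we call a *lane*. It begins as the spiral
$$s\mapsto s\,(\cos\psi(s),\,p\sin\psi(s)),\qquad r_0\le s\le r_1,$$
and continues as a ray in the direction of increasing $t$. The spiral has speed $\kappa$ and final velocity $(\kappa,0)$, so $\Gamma_p$ is $C^1$. Its first point is $r_0e_p$, where $e_p=(\cos\psi_0,p\sin\psi_0)$. The radius $s\sin\psi(s)$ is nondecreasing because $\tan\psi\ge\sqrt\varepsilon$. Distinct lanes are therefore at distance at least
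$$\delta=r_0m^{-1/2}\sin\psi_0\ge cd^{0.12}.$$

Let $\mathcal B=\{|b|\le r_0\}$. Our set of shortcuts is
$$S=\Big\{x:\ b(x)\in\mathcal B\cup\bigcup_{p\in\mathcal P}\Gamma_p\Big\}.$$
It is closed and invariant under orthogonal transformations of $x'$.

To bound costs from below we use the $\kappa$-Lipschitz function
$$v(b)=\min\{\kappa|b|,\ t+(\kappa-\kappa^{-1})r_1\}.$$
Its two terms agree where a spiral ends. Along the spiral, the first term grows at unit rate in arc length and the second at rate at most one. Along the ray, the second grows at unit rate and the first at rate at least one. Hence $v$ is an arc length parameter on every lane.

On the plane $t=H$ the second term is the smaller one, so $v$ is constant there. Call this constant $L+\kappa r_0$. Then $L$ is the length of each lane up to that plane, and $L\le3H/2$.

### 5.2. The geodesic distance

Let $\theta$ be the angle between $x'$ and $y'$, and put $\xi=\sin(\theta/2)$. Call the pair $(x,y)$ *typical* if $|b|,|\tilde b|\le3\sqrt m$ and $\pi/3\le\theta\le2\pi/3$. By Gaussian concentration, this fails with probability at most $Ce^{-cm}$.

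**Lemma 6.** *Under (5), uniformly over typical pairs,*
$$D_S(x,y)=U-\xi Z\sin\psi_0+o(\psi_0),$$
*where $U=\xi\big(2R_1+2L+2r_0-(t+\tilde t)\cos\psi_0\big)$ depends only on $x'$ and $y'$.*

**Proof.** We show that
$$D_S(x,y)=\xi\Big(2R_1+2L+2r_0-\max_{p\in\mathcal P}e_p\cdot(b+\tilde b)\Big)+O\Big(\frac{H^2}{\sqrt d}+\frac m{\varepsilon r_0}\Big).\tag{7}$$
The remainder is $O(d^{-0.06})$, whereas $\psi_0\ge d^{-0.05}$ for large $d$. Since $Z\le6\sqrt m$, the lemma follows from (6) and (7).

*Upper bound.* Fix $p$. In $b$-space, go straight from $b$ to $r_0e_p$, and then along $\Gamma_p$ to the plane $t=H$. This curve has length
$$\ell_x=L+r_0-e_p\cdot b+O(m/r_0)\le2H.$$
Meanwhile, turn $\omega$ towards $\tilde\omega$ at a constant rate, through the angle $\vartheta_x=\ell_x\cot(\theta/2)/R_1$. The resulting path lies in $S$ and has $|x'|\le R_1+2H$. Its cost is at most $\ell_x/\xi+O(H^2/\sqrt d)$.

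Do the same from $y$, with the same $p$, and join the two endpoints by a segment. On this segment $z$ is constant and $t\ge H$, so it lies in $S$. Its length is
$$2R_1\sin\frac{\theta-\vartheta_x-\vartheta_y}2=2R_1\xi-\frac{1-\xi^2}{\xi}(\ell_x+\ell_y)+O(H^2/\sqrt d).$$
The total cost is at most $2R_1\xi+\xi(\ell_x+\ell_y)+O(H^2/\sqrt d)$. Minimizing over $p$ gives the upper bound in (7).

*Lower bound.* It suffices to consider a path whose cost $\mathcal C$ exceeds this upper bound by at most $1$. In particular $\mathcal C\le2R_1\xi+5H$. We first eliminate the angular variable, and then show that the path uses only one lane.

Call a time *outer* if $t\le H$, and *inner* otherwise. Let $\ell=\int w|db|$ and $\vartheta=\int|d\omega|$, both taken over the outer times. By Minkowski's inequality, those times cost at least $(\ell^2+R_1^2\vartheta^2)^{1/2}$.

Each inner excursion begins and ends on $|x'|=R_1$. If its endpoints subtend the angle $\theta_i$, its Euclidean length is at least $2R_1\sin(\theta_i/2)$. Replacing the excursions by great circle arcs shows that $\vartheta+\sum_i\theta_i\ge\theta$. Chord length is subadditive in the angle, so
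$$\mathcal C\ge(\ell^2+R_1^2\vartheta^2)^{1/2}+2R_1\sin\frac{(\theta-\vartheta)_+}2+\varepsilon\zeta_{\rm in}.\tag{8}$$
Here $\zeta_{\rm in}$ is the length that $b$ travels off the lanes at inner times.

The function $\vartheta+2\sin((\theta-\vartheta)_+/2)-2\xi$ of $\vartheta$ vanishes at zero and is nondecreasing. On $[0,\pi/6]$ its derivative is at least $1-\cos(\pi/12)$. Thus (8) and $\mathcal C\le2R_1\xi+5H$ force $\vartheta=O(H/\sqrt d)$. In particular, there are inner times. Use
$$(\ell^2+R_1^2\vartheta^2)^{1/2}\ge\xi\ell+R_1\vartheta\cos(\theta/2)$$
and expand the sine in (8). The terms linear in $\vartheta$ cancel, leaving
$$\mathcal C\ge2R_1\xi+\xi\ell+\varepsilon\zeta_{\rm in}-O(H^2/\sqrt d).\tag{9}$$

Now consider the path in $b$-space. Let $a$ be its last point in $\mathcal B$ before it first meets the plane $t=H$. Let $\tilde a$ be its first point in $\mathcal B$ after it last meets that plane. Then $|a|=|\tilde a|=r_0$. Let $\zeta$ be the length traveled off the lanes between $a$ and $\tilde a$.

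Between $a$ and the first visit to the plane, $v$ increases by at least $L$. Almost everywhere on this piece, $|dv|\le|db|$ on the lanes. Off the lanes, $w|db|\ge|dv|+(\varepsilon/2)|db|$, because $1+\varepsilon-\kappa\ge\varepsilon/2$. The same holds for the corresponding piece ending at $\tilde a$. At the outer times between these two pieces we use $w\ge\varepsilon/2$. Adding the initial and final pieces gives
$$\ell\ge|b-a|+|\tilde b-\tilde a|+2L+\tfrac\varepsilon2(\zeta-\zeta_{\rm in}).$$
Since $\xi\ge1/2$, (9) becomes
$$\mathcal C\ge\xi\big(2R_1+2L+|b-a|+|\tilde b-\tilde a|\big)+\tfrac\varepsilon4\zeta-O(H^2/\sqrt d).\tag{10}$$

Both $|b-a|$ and $|\tilde b-\tilde a|$ equal $r_0+O(\sqrt m)$. Comparing (10) with the upper bound gives $\zeta=O(\sqrt m/\varepsilon)=O(d^{0.11})$. For large $d$ this is less than both $\delta$ and $r_1-r_0$. So between $a$ and $\tilde a$ the path meets exactly one lane, say $\Gamma_p$.

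Some point of $\Gamma_p$ lies within $\zeta$ of $a$. Its norm is at most $r_0+\zeta$, so it lies on the spiral, within $\kappa\zeta$ of $r_0e_p$. Hence $|a-r_0e_p|\le3\zeta$, and
$$|b-a|\ge r_0-\frac{b\cdot a}{r_0}\ge r_0-e_p\cdot b-O\Big(\frac m{\varepsilon r_0}\Big).$$
The same estimate holds for $|\tilde b-\tilde a|$, with the same $p$. Substituting both in (10) proves (7). □

## 6. A lower bound for the embedding error

The term $Z$ in Lemma 6 involves only $2m$ coordinates. We show that it nevertheless creates about $\psi_0^2d$ eigenvalues larger than $3$, whereas the eigenvalues of $K_0$ are $0$ and $1$.

For $I\subset\{1,\dots,m\}$ with $|I|=50$, let $z_I=\prod_{i\in I}z^1_i$. These $M=\binom m{50}$ functions are orthonormal, and they are orthogonal to all affine functions. Let $V$ be their span, and put $T=\sum_Iz_I\tilde z_I$. Then $\mathbb ET=0$ and $\mathbb ET^2=M$.

**Lemma 7.** *As $m\to\infty$, $\mathbb E[ZT]/\sqrt M$ converges to a constant $c_1\in(0,1]$.*

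**Proof.** By the central limit theorem,
$$\Big(m^{-1/2}z^1\cdot\tilde z^1,\ \ |z^1+\tilde z^1|-\sqrt{2m},\ \ |z^2+\tilde z^2|-\sqrt{2m}\Big)$$
converges in law to a centered Gaussian vector $(X,N_1,N_2)$. Its components have variance one, $\mathbb E[XN_1]=1/\sqrt2$, and $N_2$ is independent of $(X,N_1)$.

Next we use the classical limit of elementary symmetric polynomials (see Rubin and Vitale, 1980). The power sums of the numbers $z_i^1\tilde z_i^1/\sqrt m$ converge to $X,1,0,0,\dots$. By Newton's identities, their elementary symmetric polynomial of degree $50$ converges to the coefficient of $s^{50}$ in $e^{sX-s^2/2}$. Thus, jointly with the vector above, $T/\sqrt M$ converges to $\mathrm{He}_{50}(X)/\sqrt{50!}$, where $\mathrm{He}_k$ is the monic Hermite polynomial.

The variables $Z-\sqrt{2m}$ are bounded in $L^4$, and $T/\sqrt M$ is bounded in $L^2$. Their products are therefore uniformly integrable, and
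$$c_1=\mathbb E[\max\{N_1,N_2\}\,\mathrm{He}_{50}(X)]/\sqrt{50!}.$$
Put $W=(N_1-N_2)/\sqrt2$. Then $\max\{N_1,N_2\}=(N_1+N_2)/2+|W|/\sqrt2$, and the linear term contributes nothing. Since $\mathbb E[XW]=1/2$, we have $\mathbb E[\mathrm{He}_{50}(X)\mid W]=2^{-50}\mathrm{He}_{50}(W)$. Hence
$$c_1=\frac{2^{-50}\,\mathbb E[|W|\,\mathrm{He}_{50}(W)]}{\sqrt{2\cdot50!}}\le1.$$
Two integrations by parts give $\mathbb E[|W|\,\mathrm{He}_{50}(W)]=\sqrt{2/\pi}\,\mathrm{He}_{48}(0)$. This is positive, because $\mathrm{He}_{48}(0)=47!!$. □

**Theorem 8.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $d^{-1/10}\le\varepsilon\le1/2$, and let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Then there is a smooth conformal embedding $f$ of $\mathbb R^d$, of distortion at most $\varepsilon$, for which continuum Isomap has*
$$\operatorname{err}\ge\operatorname{res}\ge c\min\{1,\sqrt\varepsilon\log d\}.$$

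**Proof.** Decreasing $\varepsilon$ if necessary, we may assume that $\varepsilon\le c_0/\log^2d$. Let $m$ be the largest integer with
$$M=\binom m{50}\le\Big(\frac{c_1\psi_0}{12}\Big)^2d.\tag{11}$$
For large $d$ we have $M\ge c\psi_0^2d\ge cd^{0.9}$, and (5) holds. Take $S$ as in Section 5.1.

The compression of $K_{D_S}$ to $V$ has trace $-\frac12\mathbb E[D_S^2T]$. On typical pairs, Lemma 6 gives
$$D_S^2=U^2-2U\xi Z\sin\psi_0+o(\psi_0\sqrt d).$$
The other pairs contribute a negligible amount. Indeed, they have probability at most $Ce^{-cm}$, while the $L^4$ norms of $D_S^2$, $U^2$ and $UZ$ are polynomially bounded in $d$.

The pair $(U,\xi)$ is independent of $(Z,T)$, so $\mathbb E[U^2T]=0$. Also $\mathbb E\xi^2=1/2$, so $\mathbb E[U\xi]=(1+o(1))\sqrt d$. By Lemma 7 the trace is
$$(c_1+o(1))\sqrt{dM}\,\sin\psi_0.$$

By Lemma 5 we can now choose $f$, with $d_f$ invariant under orthogonal transformations of $x'$, such that the eigenvalues $\nu_1,\dots,\nu_M$ of the compression of $K_f$ to $V$ satisfy
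$$\sum_i\nu_i\ge\tfrac12c_1\psi_0\sqrt{dM}.$$
Since $K_0$ vanishes on $V$, Theorem 3 gives
$$\sum_i\nu_i^2\le\|K_f-K_0\|_{HS}^2\le C\psi_0^2d.\tag{12}$$
Let $q$ be the number of $\nu_i$ that exceed $3$. By (11), $3M\le\frac14c_1\psi_0\sqrt{dM}$. Cauchy–Schwarz therefore yields
$$\tfrac14c_1\psi_0\sqrt{dM}\le\sum_{\nu_i>3}\nu_i\le C\psi_0\sqrt{qd},$$
so that $q\ge cM$.

The functions invariant under orthogonal transformations of $x'$ form a closed subspace that contains $V$ and is preserved by $K_f$. By the min–max principle, this subspace contains $q$ orthogonal eigenfunctions of $K_f$ with eigenvalues above $3$. Each of them is orthogonal to every coordinate of $x'$.

These eigenfunctions lie in the span of $\phi_1,\dots,\phi_d$. Indeed, $\|K_0\|=1$, so every eigenvalue above $3$ contributes more than $4$ to $\|K_f-K_0\|_{HS}^2$. If $c_0$ is small, (12) shows that there are fewer than $d$ such eigenvalues.

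The orthogonal complement of these $q$ functions in the span of the $\phi_j$ has dimension at most $d-q$. So the squared norms of the projections of the $d-2m$ coordinates of $x'$ onto that span add up to at most $d-q$. Hence
$$d\cdot\operatorname{res}^2\ge(d-2m)-(d-q)=q-2m\ge c\psi_0^2d,$$
since $m=o(M)$. This proves the theorem. □

Corollary 4 and Theorem 8 together answer the question posed in the introduction.

**Corollary 9.** *Take suprema over all isotropic log-concave $\mu$ in dimension $d$ and all $f$ of distortion at most $\varepsilon$. For $d\ge d_0$ and $d^{-1/10}\le\varepsilon\le1/2$,*
$$\sup\operatorname{res}\asymp\min\{1,\sqrt\varepsilon\log d\}.$$
*For any sequence $\varepsilon=\varepsilon_d\in(0,1/2]$, each of $\sup\operatorname{err}$ and $\sup\operatorname{res}$ tends to zero as $d\to\infty$ if and only if $\varepsilon_d\log^2d\to0$. Both statements also hold with $\mu$ fixed to be standard Gaussian.*

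## 7. Conclusions

Under isotropic log-concave sampling, the distortion that continuum Isomap tolerates in dimension $d$ is of order $1/\log^2d$. For MDS applied to general metrics it is of order $d^{-1/2}$. The gain comes from the existence of intermediate points on shortest paths, and spiral shortcuts show that it cannot be pushed further.

The lower bound is asymptotic. Its constants are far from practical, and it uses metrics with no bound on curvature, as the bi-Lipschitz hypothesis allows. We have also worked with exact geodesic distances and have not considered their estimation from a neighborhood graph. For $C/d\le\varepsilon<d^{-1/10}$, the example in Section 5 and Corollary 4 place the worst value of $\operatorname{err}$ between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon\log d$. We have not determined the logarithmic factor in that range.
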